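\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\def\bE{\mathbb{E}} \def\bN{\mathbb{N}} \def\bR{\mathbb{R}} \def\bZ{\mathbb{Z}}
\def\cA{\mathcal{A}} \def\cB{\mathcal{B}} \def\cE{\mathcal{E}} \def\cF{\mathcal{F}}
\def\cG{\mathcal{G}} \def\cO{\mathcal{O}} \def\cS{\mathcal{S}} \def\cT{\mathcal{T}}
\def\cV{\mathcal{V}} \def\NN{\mathcal{NN}} \def\MB{\mathcal{MB}}
\def\Bx{{\boldsymbol{x}}} \def\By{{\boldsymbol{y}}} \def\Bw{{\boldsymbol{w}}}
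\def\Bi{{\boldsymbol{i}}} \def\Ba{{\boldsymbol{a}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Super approximation of tensor product, Barron and analytic functions by deep ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep ReLU networks approximate Besov functions with twice the classical exponent. The known proofs of this super approximation rate use that the value of the approximant at a point depends on only a few coefficients. We show that such locality is not needed. Any sum of $n$ ReLU neurons or plane waves, and more generally any sum of $n$ functions whose digits are computed by circuits of logarithmic depth, is reproduced by a network of width $d+\cO(1)$ and depth $\sqrt n$, up to a factor polynomial in $d$, $\log n$ and the number of digits. As a consequence, the optimal rate of ReLU networks with $N$ parameters is $N^{-1-2s/d}$ on the spectral Barron class of order $s$ and $N^{-1-(2\kappa+1)/d}$ on the variation class of shallow ReLU$^\kappa$ networks, up to logarithmic factors. For the tensor product model of smoothness $s$ and unbounded rank, we prove the rate $N^{-\min\{2s,1\}}$ up to a factor polynomial in $d$ and $\log N$, and we show that no larger exponent has this property. We also prove that the number of parameters needed to approximate analytic functions with error $\epsilon$ is $(\log(1/\epsilon))^{(d+1)/2}$, up to doubly logarithmic factors. As an application, least squares over narrow deep networks is nearly minimax optimal on the Barron classes.
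\end{abstract}

\section{Introduction}

Deep neural networks are routinely used to fit functions of very many variables. Approximation theory offers two explanations for their efficiency. The first is that depth allows a network to converge faster than any classical method with the same number of parameters. The second is that networks avoid the curse of dimensionality when the target function has suitable structure. It is natural to ask whether both advantages can be had at once.

The first advantage is well understood for smooth functions. Yarotsky \cite{yarotsky2018} found that very deep ReLU networks with $N$ parameters approximate H\"older functions of order $s\le1$ at the rate $N^{-2s/d}$, while the classical rate is $N^{-s/d}$. This super approximation rate has been extended to higher smoothness, to general width and depth, and to Sobolev and Besov spaces \cite{yz2020,lu2021,siegel2023,yang2025,nagler2026}. In order to weaken the dependence on $d$, Yang and Fan \cite{yangfan2026} recently proved it for anisotropic and mixed smooth Besov spaces. Their exponents can be independent of $d$, but, as they point out, the constants may grow exponentially. Moreover, their bound for mixed smoothness contains the factor $(\log N)^{(d-1)(2s+1)}$, so it is informative only when $N$ is exponentially large in $d$.

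All these proofs follow one plan. The target is approximated by a piecewise polynomial with $n$ coefficients, the coefficients are stored in the digits of about $\sqrt n$ weights, and the network extracts the few coefficients that matter at the given input \cite{bartlett2019}. The plan does not apply to the standard classes that can be approximated with constants polynomial in $d$. Examples are the Barron classes \cite{barron1993,ema2022,siegelxu2024} and the tensor product model, which appears in \cite[Remark 2.1]{yangfan2026} as an instance of mixed smoothness. Their natural approximants are sums of $n$ global functions, and a typical input sees a fixed proportion of the terms. To our knowledge, the published constructions for such sums spend at least one neuron on each term \cite{bolcskei2019,elbrachter2021,bresler2020,vardi2022,stier2026}. A super approximation rate would require a network that adds up $n$ unrelated nonlinear functions with only about $\sqrt n$ neurons.

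In this paper we construct such a network. By the Chinese remainder theorem, one product of large weights carries out many unrelated products, one modulo each of many primes. If the primes are close to each other, the sum of all these products can be read off from a single fractional part. Our main results are the following.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item For sparse expansions, Theorem \ref{thm:main} shows that $n$ terms can be reproduced with depth about $\sqrt n$, whenever the digits of each term are computed by shallow Boolean circuits. Thus depth doubles the exponent of $n$-term approximation from such dictionaries.
\item For the tensor product model, Theorem \ref{thm:tensor} gives the rate $N^{-\min\{2s,1\}}$ up to a factor polynomial in $d$ and $\log N$. By Theorem \ref{thm:tensorlower}, this exponent is optimal.
\item For the spectral Barron and variation classes, Theorems \ref{thm:barron} and \ref{thm:barronlower} determine the optimal rates up to logarithmic factors. In particular, Barron's dimension independent exponent $1/2$ becomes $1$.
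\item For analytic functions, Theorem \ref{thm:analytic} shows that the optimal error is $\exp(-N^{2/(d+1)+o(1)})$. This uses a second construction.
\end{enumerate}

Section \ref{sec:classes} introduces the function classes, and Section \ref{sec:app} states the approximation results. Section \ref{sec:reg} applies them to regression. The proofs are in Sections \ref{sec:proofs} and \ref{sec:proofreg}.

We write $\Omega=[0,1]^d$ and $[i:j]=\{i,\dots,j\}$. Logarithms are to base $2$, and digits are binary unless we say otherwise. The modulus of continuity of $f$ with respect to the maximum norm is $\omega(f,\cdot)$. The letters $c,C$ denote positive constants whose values may differ between occurrences, and $A\lesssim B$ means $A\le CB$.

\section{Tensor product, Barron and analytic function classes}\label{sec:classes}

For $s>0$ and a continuous function $u$ on $[0,1]$, let $|u|_{\cB^s_\infty}=\sup_{h>0}h^{-s}\|\Delta_h^{\lfloor s\rfloor+1}u\|_\infty$ be the Besov semi-norm. For $s<1$ it is the H\"older constant of $u$. The \emph{tensor product model} $\cT^s$ is the closed convex hull in $C(\Omega)$ of the functions
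\begin{equation}\label{eq:products}
\prod_{j=1}^d u_j(x_j),\qquad \|u_j\|_\infty\le1,\quad |u_j|_{\cB^s_\infty}\le2 .
\end{equation}
The number of products is not restricted. The bound $2$ admits the factor $1-2x_j$, and any larger bound leads to the same results. The class $\cT^s$ is a bounded subset of the mixed smooth Besov space $\MB^s_\infty(\Omega)$ of \cite{yangfan2026}.

For $s>0$, the \emph{spectral Barron class} $\cS^s$ consists of the real functions
\[
f(\Bx)=\int_{\bR^d}e^{\mathrm{i}\Bw\cdot\Bx}\,d\mu(\Bw),\quad \Bx\in\Omega,\qquad\text{with}\quad \int_{\bR^d}(1+\|\Bw\|_1)^s\,d|\mu|(\Bw)\le1,
\]
where $\mu$ is a complex measure. The case $s=1$ goes back to \cite{barron1993}.

Let $\sigma(t)=\max\{t,0\}$. For $\kappa\in\bN$, the \emph{variation class} $\cV^\kappa$ is the closed convex hull in $C(\Omega)$ of the functions
\[
\pm\,\sigma\big(d^{-1/2}\Bw\cdot\Bx+b\big)^\kappa,\qquad \|\Bw\|_2=1,\quad |b|\le1 .
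\]
The factor $d^{-1/2}$ maps $\Omega$ into the unit ball, where these classes are usually defined \cite{siegelxu2024,siegel2025}. For $\kappa=1$ we get, up to an equivalent norm, the unit ball of the Barron space of \cite{ema2022}. We refer to both $\cS^s$ and $\cV^\kappa$ as Barron classes. Their $n$-term approximation exponents are
\begin{equation}\label{eq:gamma}
\gamma(\cS^s)=\frac12+\frac sd,\qquad \gamma(\cV^\kappa)=\frac12+\frac{2\kappa+1}{2d}.
\end{equation}

Finally, for $\rho>0$, the \emph{analytic class} $\cA^\rho$ consists of the real functions on $\Omega$ that extend to holomorphic functions bounded by $1$ on $\{z\in\mathbb{C}:\dist(z,[0,1])<\rho\}^d$.

\section{Approximation by deep neural networks}\label{sec:app}

A ReLU network of depth $L$ is a map $T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0$, where the $T_i$ are affine and $\sigma$ acts on each coordinate. Its width is the largest dimension of a hidden layer. As in \cite{yangfan2026}, $\NN(W,L)$ denotes the networks of width at most $W$ and depth at most $L$. We write $\Sigma(N)$ for the networks of any width and depth with at most $N$ nonzero weights and biases. We study
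\[
\cE(\cF,\cG)_p=\sup_{f\in\cF}\inf_{g\in\cG}\|f-g\|_{L^p(\Omega)}.
\]
Throughout, $W_d=d+C_0$, where $C_0$ is a sufficiently large absolute constant. Note that $\NN(W_d,L)\subseteq\Sigma(Cd^2L)$.

\subsection{Sparse expansions}

Let $G_m=2^{-m}[0:2^m-1]^d$. A point of this grid is described by $dm$ digits.

\begin{definition}
A function $\phi:\Omega\to[-1,1]$ has \emph{circuit depth at most $D$ at resolution $m$} if there is $\Phi:G_m\to[0:2^{m+1}]$ such that $|\phi+1-2^{-m}\Phi|\le2^{1-m}$ on $G_m$, and each digit of $\Phi(\Bx)$ is computed from the digits of $\Bx$ by a Boolean circuit of depth at most $D$. The circuits may use constants, NOT gates, and AND and OR gates with two inputs.
\end{definition}

Sums, products and comparisons of integers have circuits of logarithmic depth. For this reason the usual building blocks of approximation theory have $D\lesssim\log(dm)$. Lemma \ref{lem:atoms} verifies this for neurons and for plane waves of arbitrary frequency.

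\begin{theorem}\label{thm:main}
Let $m,n\ge2$, let $\phi_1,\dots,\phi_n$ have circuit depth at most $D$ at resolution $m$, and let $\sum_k|c_k|\le1$. Suppose that $f\in C(\Omega)$ satisfies $|f-\sum_{k=1}^nc_k\phi_k|\le\epsilon$ on $G_m$. Then there is $g\in\NN(W_d,L)$ with
\[
L\le 4^D(dm\log n)^C\sqrt n,\qquad \|f-g\|_{L^\infty(\Omega)}\le\epsilon+2^{2-m}+\omega(f,2^{1-m}),
\]
where $C$ is an absolute constant.
\end{theorem}

Nothing is assumed about the supports of the $\phi_k$ or about relations between them. The most important case is that of shallow networks.

\begin{corollary}\label{cor:shallow}
Let $n,M\ge2$ and $0<\epsilon<1$. Let $f(\Bx)=\sum_{k=1}^nc_k\varphi(\Bw_k\cdot\Bx+b_k)$, where $\varphi=\sigma$ or $\varphi=\cos$, and all parameters lie in $[-M,M]$. Then $\|f-g\|_{L^\infty(\Omega)}\le\epsilon$ for some $g\in\NN(W_d,L)$ with $L\le(d\log(nM/\epsilon))^C\sqrt n$, where $C$ is an absolute constant.
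\end{corollary}

The conversions of wide networks into narrow ones in \cite{vardi2022,stier2026} need depth at least of order $n$. Theorem \ref{thm:main} should also be compared with the transference principle of \cite{bolcskei2019,elbrachter2021}, which turns the $n$-term rate $n^{-\gamma}$ of a dictionary into the network rate $N^{-\gamma}$, up to logarithmic factors. Suppose that the elements of the dictionary have circuit depth $\cO(\log m)$, and that the coefficients and Lipschitz constants in the $n$-term approximants grow polynomially with $n$. Applying Theorem \ref{thm:main} to the rescaled approximants, with $m$ of order $\log n$, we obtain the rate $N^{-2\gamma}$ up to logarithmic factors.

\subsection{Tensor product model}

\begin{theorem}\label{thm:tensor}
Let $s>0$. For all $d\ge1$ and $L\ge2$,
\[
\cE(\cT^s,\NN(W_d,L))_\infty\le C(d\log L)^{C}L^{-\min\{2s,1\}},
\]
where $C$ depends only on $s$.
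\end{theorem}

For bounded width, \cite[Theorem 3.3]{yangfan2026} gives $C(d,s)L^{-2s}(\log L)^{(d-1)(2s+1)}$ on this class. When $s\le1/2$, Theorem \ref{thm:tensor} keeps the exponent $2s$, makes the constant polynomial in $d$, and removes $d$ from the power of the logarithm. When $s>1/2$, the bound of \cite{yangfan2026} is better for fixed $d$ and very large $L$. The next theorem shows that this gain is incompatible with polynomial dependence on $d$.

\begin{theorem}\label{thm:tensorlower}
Let $s>0$. For every $N\ge2$ there is a dimension $d\le C\log N$ in which $\cE(\cT^s,\Sigma(N))_\infty\ge cN^{-\min\{2s,1\}}$. Here $c$ and $C$ depend only on $s$.
\end{theorem}

\subsection{Barron classes}

\begin{theorem}\label{thm:barron}
Let $d,L\ge2$, let $\cF$ be $\cS^s$ or $\cV^\kappa$, and let $\gamma=\gamma(\cF)$ be given by \eqref{eq:gamma}.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
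\item $\cE(\cF,\NN(W_d,L))_\infty\le C(\log L)^CL^{-2\gamma}$, where $C$ depends on $d$ and on $s$ or $\kappa$.
\item $\cE(\cF,\NN(W_d,L))_\infty\le C(d\log L)^CL^{-1}$, where $C$ depends only on $s$ or $\kappa$.
\end{enumerate}
\end{theorem}

Barron's rate $N^{-1/2}$ was improved to $N^{-\gamma}$, up to logarithmic factors, by sparse trigonometric approximation \cite{devore1995} and by the sharp theory of shallow networks \cite{siegelxu2024,siegel2025}. Depth was known to reduce the smoothness that is needed for the rate $N^{-1/2}$ \cite{bresler2020}. One can also embed $\cF$ into a Besov space and use \cite{siegel2023}, but the resulting exponent tends to zero as $d$ grows. The exponent in Theorem \ref{thm:barron} exceeds $1$ in every dimension, and no ReLU architecture has a better one.

\begin{theorem}\label{thm:barronlower}
In the setting of Theorem \ref{thm:barron}, $\cE(\cF,\Sigma(N))_p\ge cN^{-2\gamma}$ for all $N\ge2$ and $1\le p\le\infty$, where $c$ depends on $d$ and on $s$ or $\kappa$.
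\end{theorem}

It follows that $\sqrt n$ cannot be replaced by a smaller power of $n$ in Theorem \ref{thm:main}.

\subsection{Analytic functions}

Analytic functions are not local either, since their efficient approximants are polynomials of high degree. In addition, the number of digits now grows like a power of $N$, so the factor $m^C$ in Theorem \ref{thm:main} is too expensive. A separate construction gives the following result.

\begin{theorem}\label{thm:analytic}
Let $d\ge1$ and $\rho>0$. For all $N\ge2$,
\[
\exp\big(-CN^{2/(d+1)}\big)\le\cE(\cA^\rho,\Sigma(N))_\infty\le C\exp\big(-c(N/\log^2N)^{2/(d+1)}\big),
\]
where $c$ and $C$ depend on $d$ and $\rho$.
\end{theorem}

The bound of \cite{opschoor2022} has the exponent $1/(d+1)$. See \cite{lai2026} for recent bounds in terms of width and depth. Table \ref{table} summarizes the comparison.

\begin{table}[htbp]
\centering
\begin{tabular}{c c c}\toprule
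\textbf{class} & \textbf{earlier bound} & \textbf{this paper} \\ \midrule
$\cT^s$, $s\le1/2$ & $C(d)(\log N)^{(d-1)(2s+1)}N^{-2s}$ \cite{yangfan2026} & $(d\log N)^CN^{-2s}$ \\ \midrule
$\cS^s$ & $N^{-1/2-s/d}$ \cite{devore1995,elbrachter2021} & $N^{-1-2s/d}$ \\ \midrule
$\cV^\kappa$ & $N^{-1/2-(2\kappa+1)/(2d)}$ \cite{siegelxu2024,siegel2025} & $N^{-1-(2\kappa+1)/d}$ \\ \midrule
$\cA^\rho$ & $\exp(-cN^{1/(d+1)})$ \cite{opschoor2022} & $\exp(-cN^{2/(d+1)})$ \\ \bottomrule
\end{tabular}
\caption{Uniform errors with $N$ nonzero parameters. Logarithmic factors are omitted in the last three rows. All exponents in the last column are optimal.}\label{table}
\end{table}

\begin{remark}
Our rates are optimal in the number of parameters. We do not know whether wide networks attain $(WL)^{-2\gamma}$ on the Barron classes, and we have not optimized the powers of $d$ and of the logarithms. Like all super approximation results, ours need weights with many digits. So they are consistent with the limits on bit complexity discussed in \cite{maoxu2026}.
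\end{remark}

\section{Nonparametric regression}\label{sec:reg}

Let $(X_i,Y_i)$, $i\in[1:n]$, be independent copies of $(X,Y)$, where $X$ has distribution $\mu$ on $\Omega$ and $\bE e^{cY^2}<\infty$ for some $c>0$. We want to estimate $f(\Bx)=\bE[Y|X=\Bx]$. Let $\widehat h_n$ minimize $\sum_i(h(X_i)-Y_i)^2$ over $\NN(W_d,L_n)$, where we assume as usual that a minimizer exists. Let $\widehat f_n$ be its truncation to $[-\log n,\log n]$.

\begin{theorem}\label{thm:reg}
Let $\cF$ and $\gamma$ be as in Theorem \ref{thm:barron}, and let $f\in\cF$. If $n\ge2$ and $L_n=\lceil n^{1/(4\gamma+2)}\rceil$, then
\[
\bE\|\widehat f_n-f\|_{L^2(\mu)}^2\le C(\log n)^Cn^{-\frac{2\gamma}{2\gamma+1}},
\]
where $C$ does not depend on $f$ and $n$. For uniform $\mu$ and Gaussian noise, this rate is minimax optimal up to the logarithmic factor.
\end{theorem}

For $\cV^1$, this rate is known for shallow networks with a norm constraint \cite{parhi2023}. For unconstrained deep networks, the stochastic error in the standard analysis is of order $L^2/n$. The approximation rate $L^{-\gamma}$ then gives only $n^{-\gamma/(\gamma+1)}$, and the super rate closes the gap.

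\section{Proofs of approximation results}\label{sec:proofs}

We call a network \emph{narrow} if its width is bounded by an absolute constant. A real number can be carried through a layer by two neurons, since $y=\sigma(y)-\sigma(-y)$, and by one neuron if it is nonnegative. So we may describe a narrow network as a program with a bounded number of real registers. The depth of the network is the sum of the depths of the steps.

\subsection{Preliminary constructions of neural networks}

The following constructions are standard. Part (2) is bit extraction \cite{bartlett2019}, and part (3) is the sawtooth construction of \cite{telgarsky2016}.

\begin{lemma}\label{lem:basic}
Let $\Lambda>0$, $0<\eta<1$ and $m\in\bN$. Narrow networks can perform the following operations exactly.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item Multiply $y\in[-\Lambda,\Lambda]$ by $z\in\{0,1\}$, or test two integers for equality, with depth $\cO(1)$.
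\item Given $y\in[0,2^m)$ with $y-\lfloor y\rfloor\le1-\eta$, produce the digits of $\lfloor y\rfloor$, starting from the leading one, with depth $\cO(1)$ per digit.
\item Compute $\dist(y,\bZ)$ for $y\in[0,2^m]$, with depth $\cO(m)$.
\item Multiply $y\in[-\Lambda,\Lambda]$ by an integer in $[0,2^m)$, with depth $\cO(m)$.
\end{enumerate}
The depths do not depend on $\Lambda$ and $\eta$.
\end{lemma}
\begin{proof}
For (1), use $zy=\sigma(y-\Lambda(1-z))-\sigma(-y-\Lambda(1-z))$ and $\mathbf 1_{t=a}=\sigma(1-|t-a|)$. For (2), the leading digit is $z=\eta^{-1}(\sigma(y-2^{m-1}+\eta)-\sigma(y-2^{m-1}))$, and we continue with $y-2^{m-1}z$. For (3), the map $y\mapsto2^i-|y-2^i|$ sends $[0,2^{i+1}]$ to $[0,2^i]$, and it preserves the distance to $\bZ$ if $i\ge-1$. We apply it for $i=m-1,\dots,-1$. Part (4) follows from (1) and (2).
\end{proof}

The \emph{code} $\langle\Bx\rangle\in[0:2^{dm}-1]$ of $\Bx\in G_m$ is the integer obtained by concatenating the digits of $2^mx_1,\dots,2^mx_d$. The next lemma reduces uniform approximation to a computation with codes. It is a variant of the removal of the trifling region in \cite{lu2021,siegel2023,yangfan2026}, with a maximum in place of the median.

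\begin{lemma}\label{lem:grid}
Let $f\in C(\Omega)$, and let $h$ be a network with $|h(\langle\Bx\rangle)-f(\Bx)|\le\epsilon$ for $\Bx\in G_m$. Then there is a network $g$ with $\|f-g\|_{L^\infty(\Omega)}\le\epsilon':=\epsilon+\omega(f,2^{1-m})$ and the following properties. If $h$ is narrow with depth $L$, then $g\in\NN(W_d,Cd(L+dm))$ for an absolute constant $C$. If $h\in\Sigma(N)$, then $g\in\Sigma(C(d)(N+m))$.
\end{lemma}
\begin{proof}
Let $\eta=1/(2d+2)$. For $i\in[0:d]$ and $j\in[1:d]$, put
\[
y_{i,j}=(2^m-1)x_j+\frac{i}{d+1}\in[0,2^m),\qquad \pi_i(\Bx)=\sum_{j=1}^d\sigma\big(\eta-\dist(y_{i,j},\bZ)\big).
\]
The grid point $\Bx^{(i)}=(2^{-m}\lfloor y_{i,j}\rfloor)_j$ is within $2^{1-m}$ of $\Bx$. If $\pi_i(\Bx)\le\eta/2$, then every $y_{i,j}$ has distance at least $\eta/2$ from $\bZ$. By Lemma \ref{lem:basic}, $\cO(dm)$ layers suffice to compute $\pi_i$ and a function that equals $\langle\Bx^{(i)}\rangle$ whenever $\pi_i\le\eta/2$. Let $g_i$ be the composition of this function with $h$. Then $|g_i-f|\le\epsilon'$ wherever $\pi_i\le\eta/2$.

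Choose $\Lambda>0$ such that $g_i-\Lambda\eta/2\le f$ on $\Omega$ for all $i$, and let $g=\max_i(g_i-\Lambda\pi_i)$. Every term of the maximum is at most $f+\epsilon'$. For each $j$, at most one $i$ satisfies $\dist(y_{i,j},\bZ)<\eta$. Hence $\pi_i(\Bx)=0$ for some $i$, and $g\ge f-\epsilon'$.

We compute the $d+1$ terms one after another, while carrying $\Bx$ in $d$ neurons and the current maximum in two. This gives the stated sizes. For the last claim we may assume that $h$ has depth at most $N$, since otherwise it is constant.
\end{proof}

\subsection{Representation of sums of matrix products}

Let $Q\ge2$ be a power of two, and let $t_1,\dots,t_r$ be the digits in base $Q$ of $t\in[0:Q^r-1]$, starting from the leading one. We extend this sequence periodically by $t_{j+r}=t_j$. A \emph{matrix product of length $\ell$} is a function
\[
F(t)=e_1^\top A_1(t_1)A_2(t_2)\cdots A_\ell(t_\ell)\,v,\qquad A_j:[0:Q-1]\to\bZ^{5\times5},\quad v\in\bZ^5,
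\]
where $e_1$ is the first coordinate vector. Products of integer scalars are a special case. The next proposition is the key step of the paper. Running one computation in each residue class is known in cryptography as batching \cite{smart2014}. Here we also have to add the results without decoding them separately.

\begin{proposition}\label{prop:key}
Let $F_1,\dots,F_n$ be matrix products of length $\ell$ with $|F_k|\le H$, where $H\in\bN$. For every $B\in[1:n]$, the sum $F=\sum_kF_k$ is computed exactly by a narrow network of depth at most
\[
C\ell\Big(\frac{Qn}{B}+B\log(2nH)\Big),
\]
where $C$ is an absolute constant.
\end{proposition}
\begin{proof}
\textbf{Step 1: nearly equal primes.} By Chebyshev's estimates, $(X,2X]$ contains at least $cX/\log X$ primes for large $X$. Take $X=C(nH)^3$ with $C$ large, and cut $(X,2X]$ into $4nH$ intervals of equal length. One of them contains at least $n$ primes. If $P$ is its left endpoint, we obtain distinct primes $p_1,\dots,p_B$ with
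\begin{equation}\label{eq:primes}
4nH\le P\le p_i\le P\Big(1+\frac1{4nH}\Big).
\end{equation}
Their product $M$ satisfies $\log M\lesssim B\log(2nH)$.

\textbf{Step 2: one product for $B$ terms.} After adding zero terms, we label the terms as $F_{q,i}$ with $q\in[1:\lceil n/B\rceil]$ and $i\in[1:B]$. Let $A_{q,i,j}$ and $v_{q,i}$ be their matrices and vectors. We apply the Chinese remainder theorem to each entry. For all $q$, $j$ and $a\in[0:Q-1]$, this gives a matrix $\mathsf A_{q,j}(a)$ with entries in $[0:M-1]$ such that
\[
\mathsf A_{q,j}(a)\equiv A_{q,i,j}(a)\pmod{p_i}\qquad\text{for all } i\in[1:B].
\]
Let $\mathsf v_q\in[0,1)^5$ be congruent to $\sum_iv_{q,i}/p_i$ modulo $\bZ^5$, and define
\[
u_q(t)=e_1^\top\mathsf A_{q,1}(t_1)\cdots\mathsf A_{q,\ell}(t_\ell),\qquad y(t)=\sum_qu_q(t)\,\mathsf v_q .
\]
The row $u_q(t)$ has integer entries, and $u_q(t)v_{q,i}\equiv F_{q,i}(t)\pmod{p_i}$. Therefore
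\begin{equation}\label{eq:frac}
y(t)\equiv\sum_{q,i}\frac{u_q(t)v_{q,i}}{p_i}\equiv\sum_{q,i}\frac{F_{q,i}(t)}{p_i}=:S(t)\pmod 1 .
\end{equation}

\textbf{Step 3: reading off the sum.} By \eqref{eq:primes}, $|S|\le nH/P\le1/4$ and
\[
|PS-F|\le\sum_{q,i}|F_{q,i}|\Big(1-\frac P{p_i}\Big)\le\frac14 .
\]
Together with \eqref{eq:frac}, this gives
\begin{equation}\label{eq:decode}
S=\dist\Big(y+\frac14,\bZ\Big)-\frac14,\qquad F+nH=\Big\lfloor PS+nH+\frac12\Big\rfloor .
\end{equation}
The number inside the floor lies in $[0,2nH+1)$, and its fractional part is at most $3/4$.

\textbf{Step 4: the network.} The registers hold $t$, the unread part of $t$, the current row $u$, an auxiliary row, and the partial sum of $y$. To pass from $u$ to $u\mathsf A_{q,j}(t_j)$, we extract $t_j$ and then add up the rows $\mathbf 1_{t_j=a}\,u\mathsf A_{q,j}(a)$ for $a\in[0:Q-1]$. The entries of $\mathsf A_{q,j}(a)$ are weights of the network, so this takes $\cO(Q)$ layers by Lemma \ref{lem:basic}. The unread part is reset to $t$ whenever a new pass over the digits begins. Hence $y$ is computed with depth $\cO(\ell Qn/B)$. Since $0\le y\le5n(5M)^\ell$, Lemma \ref{lem:basic} evaluates \eqref{eq:decode} with $\cO(\ell B\log(2nH))$ further layers.
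\end{proof}

\subsection{Approximation of sparse expansions}

We use Barrington's theorem \cite{barrington1989}. It states that, if a function of the bits $z_1,\dots,z_r$ has a circuit of depth $D$, then there are $\ell\le4^D$, indices $i_j$ and permutations $\tau_j(0),\tau_j(1)$ of five symbols with the following property. The product $\tau_1(z_{i_1})\cdots\tau_\ell(z_{i_\ell})$ is a fixed $5$-cycle when the function equals $1$, and it is the identity otherwise.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Phi_k$ correspond to $\phi_k$, and let $\Phi_{k,i}$, $i\in[0:m+1]$, be its digits. On $G_m$, the sum $\sum_kc_k\phi_k$ is within $2^{1-m}$ of
\[
-\sum_kc_k+\sum_{k,i}c_k2^{i-m}\Phi_{k,i}.
\]
The last sum has $n'=n(m+2)$ terms. We round its coefficients towards zero to multiples of $2^{-h}$, where $h=m+\lceil\log n'\rceil$. This changes it by at most $2^{-m}$.

By Barrington's theorem, $\Phi_{k,i}$ is an entry in the first row of a product of at most $4^D$ permutation matrices, each of which depends on one digit of $\langle\Bx\rangle$. We replace each factor by a pass over all $dm$ digits, using the identity matrix for the other digits. Thus $2^h$ times each rounded term is a matrix product with $Q=2$ and $\ell=dm4^D$, and it is bounded by $H=2^{h+1}$. Proposition \ref{prop:key} with $B=\lceil\sqrt{n'}\rceil$ computes the sum with depth $\cO(4^Ddmh\sqrt{n'})$. The total error on $G_m$ is at most $\epsilon+2^{2-m}$, and Lemma \ref{lem:grid} completes the proof.
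\end{proof}

\begin{lemma}\label{lem:atoms}
Let $m\ge2$. At resolution $m$, every function $\cos(\Bw\cdot\Bx+b)$ has circuit depth at most $C\log(dm)$, and every function $\sigma(\Bw\cdot\Bx+b)^\kappa$ with $\|\Bw\|_1+|b|\le1$ has circuit depth at most $C\log(\kappa dm)$. Here $C$ is an absolute constant.
\end{lemma}
\begin{proof}
The sum and the product of $r$ integers with $r$ digits each, and the comparison of two such integers, have circuits of depth $\cO(\log r)$ \cite{wegener1987,beame1986}.

For the neuron, we round $\Bw$ and $b$ towards zero to $m+\lceil\log(\kappa(d+1))\rceil$ places. This changes the function by at most $2^{-m}$. The rounded function is evaluated exactly by one round of products, a sum, a comparison and a product. We then truncate the result to $m$ places.

On $G_m$, the plane wave equals $\cos(2\pi u)$, where $u$ is the fractional part of $\theta_0+\sum_i\theta_iz_i$, the $z_i$ are the $dm$ digits of $\Bx$, and $\theta_i\in[0,1)$. Rounding the $\theta_i$ to $m+\lceil\log(dm+1)\rceil+4$ places changes the function by at most $2^{-m-1}$, and then $u$ is found by one sum. A Taylor polynomial of degree $\cO(m)$, with coefficients rounded to $\cO(m)$ places, approximates $\cos(2\pi u)$ on $[0,1]$ within $2^{-m-1}$. We evaluate it by one round of products and a sum, clip the result to $[-1,1]$, and truncate it to $m$ places.
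\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shallow}]
The function $f/(n(d+1)M^2)$ is $1$-Lipschitz. It is a combination of $n$ functions from Lemma \ref{lem:atoms} whose coefficients have absolute sum at most $1$. We apply Theorem \ref{thm:main} to it with $m=\lceil\log(6n(d+1)M^2/\epsilon)\rceil$.
\end{proof}

\subsection{Approximation of the tensor product model}

The factors in \eqref{eq:products} are arbitrary smooth functions, so they need not have shallow circuits. We use the following bound for tensors of low rank instead.

\begin{proposition}\label{prop:rank}
Let $Q\ge2$ be a power of two, let $h\in\bN$, and let $a_{k,j}:[0:Q-1]\to\bZ$ satisfy $|a_{k,j}|<2^h$. Then the function
\[
F(t)=\sum_{k=1}^n\prod_{j=1}^da_{k,j}(t_j),\qquad t\in[0:Q^d-1],
\]
is computed exactly by a narrow network of depth at most $Cd^2h\log^2(nQ)\sqrt{nQ}$, where $C$ is an absolute constant.
\end{proposition}
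\begin{proof}
If $n\ge Q$, we apply Proposition \ref{prop:key} with $\ell=d$, $H=2^{dh}$ and $B=\lceil\sqrt{nQ}\rceil\le n$.

Suppose $n<Q$, and define
\[
R_j(a)=\sum_{k=1}^n2^{(h+1)((k-1)d+j-1)}\big(a_{k,j}(a)+2^h\big)<2^{(h+1)nd}.
\]
Then $R_j(t_j)=\sum_aR_j(a)\mathbf 1_{t_j=a}$ is a sum of $Q$ products of length $\log Q$ in the binary digits of $t_j$. Proposition \ref{prop:key} with $B=\lceil\sqrt{Q/n}\rceil$ computes it with depth $\cO(dh\log^2Q\sqrt{nQ})$. We do this for $j=1,\dots,d$ in turn and add the results. The digits of $\sum_jR_j(t_j)$ list all the numbers $a_{k,j}(t_j)+2^h$, grouped by $k$. Reading them once and using Lemma \ref{lem:basic}(4), we form the $n$ products and their sum with $\cO(ndh)$ further layers. This is within the stated bound because $n\le\sqrt{nQ}$.
\end{proof}

We also need Maurey's sampling argument. Suppose that $\xi$ is a random function with $|\xi|\le A$ on $G_m$. By Hoeffding's inequality and a union bound over the $2^{dm}$ grid points, there are realizations $\xi_1,\dots,\xi_n$ with
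\begin{equation}\label{eq:sampling}
\max_{G_m}\Big|\bE\xi-\frac1n\sum_{k=1}^n\xi_k\Big|\le CA\sqrt{\frac{dm}n},
\end{equation}
where $C$ is absolute. We apply this at every scale, as in multilevel Monte Carlo methods \cite{heinrich2001}.

\begin{proof}[Proof of Theorem \ref{thm:tensor}]
All constants in this proof depend only on $s$. Let $\alpha=\min\{s,1/2\}$. Since $\cB^s_\infty([0,1])$ embeds into $\cB^\alpha_\infty([0,1])$, the factors in \eqref{eq:products} satisfy $\omega(u_j,t)\lesssim t^\alpha$. They are bounded by $1$, so every $f\in\cT^s$ satisfies $\omega(f,t)\lesssim dt^\alpha$. By density, we may assume that $f=\bE U$, where $U$ is a random product of the form \eqref{eq:products} with finitely many values.

Let $m\ge2$ and $U_i(\Bx)=U(2^{-i}\lfloor2^i\Bx\rfloor)$. On $G_m$ we have
\[
f=f(\boldsymbol 0)+\sum_{i=1}^m\bE(U_i-U_{i-1}),\qquad |U_i-U_{i-1}|\lesssim d2^{-\alpha i}.
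\]
By \eqref{eq:sampling}, the $i$-th expectation can be replaced by a mean of $2^{m-i}$ realizations with error
\[
\lesssim d^{3/2}m^{1/2}2^{-\alpha i-(m-i)/2}\le d^{3/2}m^{1/2}2^{-\alpha m}.
\]
This mean consists of $2^{m-i+1}$ products, whose factors depend only on the first $i$ digits of a coordinate. We round the factors towards zero to $m$ places, which changes the mean by at most $2d2^{-m}$. The relevant digits are collected from the code with $\cO(dm)$ layers. Proposition \ref{prop:rank} with $Q=2^i$, $n=2^{m-i+1}$ and $h=m+1$ then computes the rounded mean with depth $(dm)^C2^{m/2}$.

We add the $m$ levels one after another and apply Lemma \ref{lem:grid}. The resulting network has width $W_d$, depth at most $(dm)^C2^{m/2}$, and error at most $(dm)^C2^{-\alpha m}$. Given $L$, we take the largest $m\ge2$ for which this bound on the depth is at most $L$. If there is no such $m$, then $L\le(2d)^C$, and the zero network satisfies the claim.
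\end{proof}

\subsection{Approximation of Barron functions}

\begin{proof}[Proof of Theorem \ref{thm:barron}]
We have $\omega(f,t)\le2t^{\min\{s,1\}}$ for $f\in\cS^s$, and $\omega(f,t)\le\kappa2^{\kappa-1}t$ for $f\in\cV^\kappa$. The generators of $\cV^\kappa$ are $\pm2^\kappa$ times neurons from Lemma \ref{lem:atoms}. Let $n\ge2$ and $m=\lceil C_1\log n\rceil$, with $C_1$ large.

Suppose that $f$ is within $\epsilon$ on $G_m$ of a combination of $\cO(n)$ functions from Lemma \ref{lem:atoms}, whose coefficients have bounded absolute sum. Then Theorem \ref{thm:main} gives a network of width $W_d$, depth $C(d\log n)^C\sqrt n$, and error $\epsilon+Cn^{-\gamma}$. Since $\gamma$ is bounded in terms of $s$ or $\kappa$, the constant $C_1$ does not depend on $d$. It remains to bound $\epsilon$. We then take $n$ as large as the depth $L$ allows, and use the zero network if no $n$ is allowed.

For part (2), every $f\in\cS^s$ is the expectation of a random plane wave of amplitude at most $1$. Every $f\in\cV^\kappa$ is the expectation of a random generator, because the set of generators is compact. So \eqref{eq:sampling} gives $\epsilon\le C\sqrt{dm/n}$, with $C$ independent of $d$.

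For part (1) and $\cF=\cV^\kappa$, we use the following theorem of Siegel \cite{siegel2025}. For each probability measure on $\mathbb S^{d-1}\times[-1,1]$, there is a probability measure with at most $n$ atoms such that the two integrals of $\sigma(\Bw\cdot\By+b)^\kappa$ differ by at most $C(d,\kappa)n^{-1/2-(2\kappa+1)/(2d)}$ for all $\|\By\|_2\le1$. Applying it to the generators of each sign gives $\epsilon\lesssim n^{-\gamma}$.

For part (1) and $\cF=\cS^s$, let $\chi$ be a smooth real function that is supported in $(-1/2,3/2)^d$ and equals $1$ on $\Omega$. We extend $f$ by its integral representation and expand $\chi f$ in a Fourier series of period $2$. The coefficient with index $\Bi$ is a constant times $\int\widehat\chi(\pi\Bi-\Bw)\,d\mu(\Bw)$. Since $\widehat\chi$ decays rapidly, we obtain on $\Omega$
\[
f(\Bx)=\sum_{\Bi\in\bZ^d}a_\Bi\cos(\pi\Bi\cdot\Bx+b_\Bi),\qquad \sum_\Bi(1+\|\Bi\|_1)^s|a_\Bi|\lesssim1 .
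\]
We keep the $\cO(n)$ terms with $\|\Bi\|_1\le n^{1/d}$. The other coefficients have absolute sum $\cO(n^{-s/d})$, and we apply \eqref{eq:sampling} to these terms. This gives $\epsilon\lesssim n^{-\gamma}\sqrt{\log n}$.
\end{proof}

\subsection{Approximation of analytic functions}

The proof uses three devices from computer arithmetic: the splitting of monomials in \cite{paterson1973}, evaluation by successive shifts with shorter and shorter Taylor series as in the bit-burst method \cite{brent1976}, and the fast Taylor shift of \cite{aho1975}. Constants in this subsection depend on $d$ and $\rho$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:analytic}]
Let $r\ge4$ be a square. It suffices to reach the error $C2^{-cr}$ with $\cO(r^{(d+1)/2}\log^2r)$ nonzero parameters. Functions in $\cA^\rho$ are uniformly Lipschitz on $\Omega$. So, by Lemma \ref{lem:grid}, we may work on $G_m$, where $m=C_1r$ for a large integer $C_1$.

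Truncating the Chebyshev series of $f$ gives a polynomial of degree less than $r$ in each variable, with error $C2^{-cr}$. Its monomial coefficients are bounded by $2^{Cr}$, and we round them to multiples of $2^{-m}$. We write each exponent of $x_1,\dots,x_{d-1}$ with two digits in base $\sqrt r$. With $A=r^{(d-1)/2}$, the polynomial becomes
\begin{equation}\label{eq:split}
\sum_{a,b=0}^{A-1}u_av_b\,p_{a,b}(x_d),
\end{equation}
where $u_a,v_b$ are monomials in $x_1,\dots,x_{d-1}$. For $p(y)=\sum_jc_jy^j$, let $|p|_\lambda=\sum_j|c_j|\lambda^j$. If $C_1$ is large, then $\sum_{a,b}|p_{a,b}|_2\le2^{m/2}$.

Repeated squaring, with truncation to $m$ places after each product, gives approximations $U_a,V_b\in[0,1]\cap2^{-m}\bZ$ of $u_a,v_b$ with error $\cO(r2^{-m})$. By Lemma \ref{lem:basic}, each of them is computed with bounded width and depth $\cO(m\log m)$.

\textbf{Step 1: one variable.} Let $x_d=\sum_{i=1}^mz_i2^{-i}$, $r_0=m$ and $r_i=\lceil m/i\rceil$. Given a polynomial $p$ of degree less than $m$, let $p_0=p$, and let $p_i(y)$ be the part of $p_{i-1}(y+z_i2^{-i})$ of degree less than $r_i$. Put $E(p)=p_m(0)$. For fixed $x_d$, this is a linear function of $p$.

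Since $|p(\cdot+\delta)|_\lambda\le|p|_{\lambda+\delta}$ for $\delta\ge0$, induction gives $|p_{i-1}(\cdot+z_i2^{-i})|_{1+2^{-i}}\le|p|_2$. At the point $\sum_{j>i}z_j2^{-j}\le2^{-i}$, the terms dropped in step $i$ therefore contribute at most $2^{-ir_i}|p|_2$. Hence
\begin{equation}\label{eq:E}
|E(p)|\le|p|_2,\qquad |E(p)-p(x_d)|\le m2^{-m}|p|_2 .
\end{equation}
Next, $q_i(y)=p_i(2^{-i}y)$ is a truncation of $q_{i-1}((y+z_i)/2)$. So step $i$ multiplies the common denominator of the coefficients of $q_{i-1}$ by at most $2^{r_{i-1}}$. It follows that
\begin{equation}\label{eq:lattice}
E(p_{a,b})\in2^{-h}\bZ,\qquad h:=m+\sum_{i=0}^{m-1}r_i\lesssim m\log m .
\end{equation}

The coefficients $c_j'$ of $p(\cdot+\delta)$ satisfy $j!c_j'=\sum_{k\ge j}k!c_k\,\delta^{k-j}/(k-j)!$, which is a convolution with a fixed sequence. By the fast Fourier transform, the shift of $p_{i-1}$ by $2^{-i}$ is a composition of $\cO(\log m)$ real linear maps with $\cO(r_{i-1})$ nonzero entries each. The digit $z_i$ then selects the shifted or the unshifted coefficients. Thus, for any fixed $p$, a network with $\cO(\sum_ir_i\log m)=\cO(m\log^2m)$ nonzero parameters computes $E(p)$ exactly, however large the coefficients of $p$ are.

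\textbf{Step 2: all variables.} By \eqref{eq:E} and \eqref{eq:lattice}, $Y_b=2^{m+h}\sum_aU_aE(p_{a,b})$ is an integer with $|Y_b|<2^{2h}$. Let $\mathsf p_a=\sum_b2^{3hb}p_{a,b}$. By linearity,
\[
2^{m+h}\sum_aU_aE(\mathsf p_a)+\sum_b2^{3hb+2h}=\sum_b2^{3hb}\big(Y_b+2^{2h}\big).
\]
The left side is computed by $A$ parallel networks of equal depth, with $\cO(m\log^2m)$ nonzero parameters each. Its digits in base $2^{3h}$ are the numbers $Y_b+2^{2h}$. A network of bounded width and depth $\cO(Am\log m)$ reads them in turn, computes $V_b$, and accumulates
\[
2^{-m-h}\sum_bV_bY_b=\sum_{a,b}U_aV_bE(p_{a,b}).
\]
By \eqref{eq:E}, this differs from \eqref{eq:split} by $\cO(m2^{-m/2})$. The total number of nonzero parameters is $\cO(Am\log^2m)=\cO(r^{(d+1)/2}\log^2r)$.
\end{proof}

\subsection{Approximation lower bounds}\label{sec:lower}

As in \cite{yarotsky2018,siegel2023,yangfan2026}, the lower bounds come from counting the patterns that networks can produce. The count is due to Goldberg and Jerrum \cite{goldberg1995}. We include the argument because the architecture in $\Sigma(N)$ is not fixed.

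\begin{lemma}\label{lem:count}
Let $\Bx_i\in\Omega$ and $\tau_i\in\bR$ for $i\in[1:n]$. The logarithm of the number of vectors $(\mathbf 1_{g(\Bx_i)>\tau_i})_{i=1}^n$ with $g\in\Sigma(N)$ is at most $CN(N+\log(dn))$, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
At most $N$ hidden neurons have a nonzero outgoing weight, and we delete the others. The positions of the nonzero parameters can then be chosen in at most $(N+d+2)^{2N}$ ways. Fix such a choice. For each input and each of the at most $2^N$ activation patterns, the pre-activations and the output are polynomials of degree at most $N+1$ in the $N$ parameters. So the vector is determined by the signs of $K=n(N+1)2^N$ such polynomials. By Warren's theorem in the form of \cite[Corollary 2.1]{goldberg1995}, they have at most $(8e(N+1)K/N)^N$ sign patterns.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barronlower}]
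It suffices to treat $p=1$. Let $\psi$ be smooth, supported in $(0,1)^d$, and equal to $1$ on $[1/4,3/4]^d$. For $R\in\bN$, $n=R^d$ and $\Ba\in\{\pm1\}^n$, put
\begin{equation}\label{eq:bumps}
f_\Ba(\Bx)=\delta\sum_{\Bi\in[0:R-1]^d}a_\Bi\psi(R\Bx-\Bi),\qquad\delta=cn^{-\gamma}.
\end{equation}
The Sobolev norms satisfy $\|f_\Ba\|_{H^r(\bR^d)}\lesssim\delta R^r$ for every fixed $r\ge0$. The Cauchy--Schwarz inequality with the weight $(1+\|\Bw\|_1/R)^r$, where $r>s+d/2$, gives $\int(1+\|\Bw\|_1)^s|\widehat f_\Ba|\lesssim\delta R^{s+d/2}$. Moreover, on the unit ball, $H^{(d+2\kappa+1)/2}$ embeds continuously into the variation space of order $\kappa$ \cite{mao2024}. In both cases, $f_\Ba\in\cF$ for all $\Ba$ if $c$ is small.

Suppose that for each $\Ba$ there is $g_\Ba\in\Sigma(N)$ with $\|f_\Ba-g_\Ba\|_{L^1}\le2^{-d-4}\delta$. For $\By\in[1/4,3/4]^d$, let $e(\Ba,\By)$ be the proportion of indices $\Bi$ with $a_\Bi g_\Ba((\Bi+\By)/R)\le0$. For each $\Ba$, its mean over $\By$ is at most $1/16$. Hence there is $\By$ such that $e(\Ba,\By)\le1/8$ for at least half of the vectors $\Ba$. A Hamming ball of radius $n/8$ has at most $2^{0.6n}$ elements. So $\Sigma(N)$ produces at least $2^{0.4n-1}$ patterns on the $n$ points $(\Bi+\By)/R$. This contradicts Lemma \ref{lem:count} when $R=\lceil CN^{2/d}\rceil$ with $C$ large. For this $R$ we have $\delta\gtrsim N^{-2\gamma}$.
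\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tensorlower}]
If $s\le1/2$, we take $d=1$. The functions \eqref{eq:bumps} with $\gamma=s$ belong to $\cT^s$, and the preceding proof gives the bound $cN^{-2s}$.

If $s>1/2$, let $d$ be the least integer with $2^d\ge C_1N^2$. For large $C_1$, Lemma \ref{lem:count} shows that some sign pattern on the vertices $\{0,1\}^d$ is not produced by $\Sigma(N)$. Let $f=\sum_{J\subseteq[1:d]}c_J\prod_{j\in J}(1-2x_j)$ take the values $\pm2^{-d/2}$ with this pattern on the vertices. By Parseval's identity, $\sum_Jc_J^2=2^{-d}$, and hence $\sum_J|c_J|\le1$. Thus $f\in\cT^s$, and its distance from $\Sigma(N)$ is at least $2^{-d/2}\ge c/N$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:analytic}]
The Lagrange polynomials of the grid $r^{-1}[0:r-1]^d$ are bounded by $2^{Cr}$ on the domain in the definition of $\cA^\rho$. So, for some $C_1$, all data in $[0,2^{-C_1r}]$ on this grid are interpolated by functions in $\cA^\rho$. Let $\delta=2^{-(C_1+1)r}$. At each node we use the values $j\delta$ and the thresholds $(j+1/2)\delta$, where $j\in[0:2^r-1]$. If $\cE(\cA^\rho,\Sigma(N))_\infty<\delta/2$, then $\Sigma(N)$ produces $2^{r^{d+1}}$ patterns on these $r^d2^r$ pairs of nodes and thresholds. Lemma \ref{lem:count} gives $r^{d+1}\lesssim N(N+r)$. This is false for $r=\lceil CN^{2/(d+1)}\rceil$ with $C$ large.
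\end{proof}

\section{Proofs of learning rates}\label{sec:proofreg}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Suppose that the regression function is bounded and $\bE e^{cY^2}<\infty$. It is shown in \cite[Section 6]{yangfan2026}, based on \cite{kohler2021,bartlett2019}, that the truncated least squares estimator over $\NN(W,L)$ then satisfies
\[
\bE\|\widehat f_n-f\|_{L^2(\mu)}^2\lesssim\frac{W^2L^2\log(WL)(\log n)^3}{n}+\inf_{g\in\NN(W,L)}\|f-g\|_{L^2(\mu)}^2 .
\]
For $W=W_d$ and $L=L_n$, both terms are at most $C(\log n)^Cn^{-2\gamma/(2\gamma+1)}$ by Theorem \ref{thm:barron}.

For the minimax lower bound, we take the functions \eqref{eq:bumps} with $R^d$ of order $n^{1/(2\gamma+1)}$ and $\delta=cR^{-d\gamma}$. If two sign vectors differ in one place, the Kullback--Leibler divergence between the corresponding distributions of the sample is $\cO(n\delta^2R^{-d})=\cO(1)$. Assouad's lemma \cite[Theorem 2.12]{tsybakov2009} shows that every estimator has worst case risk $\gtrsim\delta^2\gtrsim n^{-2\gamma/(2\gamma+1)}$.
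\end{proof}

\begin{thebibliography}{99}\small

\bibitem{aho1975} A. V. Aho, K. Steiglitz and J. D. Ullman. Evaluating polynomials at fixed sets of points. \emph{SIAM J. Comput.} 4, 1975.

\bibitem{barrington1989} D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$. \emph{J. Comput. System Sci.} 38, 1989.

\bibitem{barron1993} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.

\bibitem{bartlett2019} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem{beame1986} P. W. Beame, S. A. Cook and H. J. Hoover. Log depth circuits for division and related problems. \emph{SIAM J. Comput.} 15, 1986.

\bibitem{bolcskei2019} H. B\"olcskei, P. Grohs, G. Kutyniok and P. Petersen. Optimal approximation with sparsely connected deep neural networks. \emph{SIAM J. Math. Data Sci.} 1, 2019.

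\bibitem{brent1976} R. P. Brent. The complexity of multiple-precision arithmetic. In \emph{The Complexity of Computational Problem Solving}, University of Queensland Press, 1976.

\bibitem{bresler2020} G. Bresler and D. Nagaraj. Sharp representation theorems for ReLU networks with precise dependence on depth. \emph{NeurIPS}, 2020.

\bibitem{devore1995} R. A. DeVore and V. N. Temlyakov. Nonlinear approximation by trigonometric sums. \emph{J. Fourier Anal. Appl.} 2, 1995.

\bibitem{ema2022} W. E, C. Ma and L. Wu. The Barron space and the flow-induced function spaces for neural network models. \emph{Constr. Approx.} 55, 2022.

\bibitem{elbrachter2021} D. Elbr\"achter, D. Perekrestenko, P. Grohs and H. B\"olcskei. Deep neural network approximation theory. \emph{IEEE Trans. Inform. Theory} 67, 2021.

\bibitem{goldberg1995} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 1995.

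\bibitem{heinrich2001} S. Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, Springer, 2001.

\bibitem{kohler2021} M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49, 2021.

\bibitem{lai2026} Y. Lai, D. Sun and Y. Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.

\bibitem{lu2021} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.

\bibitem{mao2024} T. Mao, J. W. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

\bibitem{maoxu2026} T. Mao and J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.

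\bibitem{nagler2026} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem{opschoor2022} J. A. A. Opschoor, Ch. Schwab and J. Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constr. Approx.} 55, 2022.

\bibitem{parhi2023} R. Parhi and R. D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Trans. Inform. Theory} 69, 2023.

\bibitem{paterson1973} M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.} 2, 1973.

\bibitem{siegel2023} J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24, 2023.

\bibitem{siegel2025} J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. \emph{Constr. Approx.}, 2025.

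\bibitem{siegelxu2024} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24, 2024.

\bibitem{smart2014} N. P. Smart and F. Vercauteren. Fully homomorphic SIMD operations. \emph{Des. Codes Cryptogr.} 71, 2014.

\bibitem{stier2026} J. Stier. Trading width for depth: exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.

\bibitem{telgarsky2016} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.

\bibitem{tsybakov2009} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vardi2022} G. Vardi, G. Yehudai and O. Shamir. Width is less important than depth in ReLU neural networks. \emph{COLT}, 2022.

\bibitem{wegener1987} I. Wegener. \emph{The Complexity of Boolean Functions}. Wiley--Teubner, 1987.

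\bibitem{yang2025} Y. Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901, 2024.

\bibitem{yangfan2026} Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.

\bibitem{yarotsky2018} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.

\bibitem{yz2020} D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. \emph{NeurIPS}, 2020.

\end{thebibliography}
\end{document}
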